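# A Strongly Polynomial Reduction of Rank-1 Bimatrix Games to Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bimatrix game has rank one if its two payoff matrices add up to a matrix of rank one. Adsul, Garg, Mehta, Sohoni and von Stengel find a Nash equilibrium of such a game by binary search. Their bound on the number of linear programs to be solved grows with the bit length $L$ of the payoffs. We remove this dependence, with the following results, which include degenerate games. (1) An exact equilibrium of an $m\times n$ rank-1 game with real payoffs can be found by solving $O(m^2n^2\log(m+n))$ zero-sum games of the same size, with polynomially many further arithmetic operations. (2) For rational payoffs, this reduction is strongly polynomial, and the number of zero-sum games is also $O(mn\log L)$. (3) By the 2026 theorem that linear programming is strongly polynomial, which we use as a black box, an equilibrium of a rank-1 game with rational payoffs can therefore be found in strongly polynomial time. (4) Statement (3) extends to finding a proper equilibrium, and to finding an equilibrium of a rank-1 game whose strategy sets are polytopes given by rational linear constraints.

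## 1. Introduction

Zero-sum games can be solved efficiently because their equilibria are the solutions of a linear program (LP). It is natural to ask how far one can move away from zero-sum games without making the computation of a Nash equilibrium harder. Kannan and Theobald (2010) measure this distance for a bimatrix game $(A,B)$ by the rank of $A+B$. For rank three or more, finding an equilibrium is PPAD-hard (Mehta, 2018).

For games of rank one, Adsul, Garg, Mehta, Sohoni and von Stengel (2021), extending Adsul et al. (2011), find an exact equilibrium in polynomial time. The problem is not convex: the same paper constructs rank-1 games with exponentially many isolated equilibria. Their algorithm is a binary search for the right value of a parameter $\lambda$ in an LP. Its analysis counts the halvings until the search interval is shorter than the distance between any two breakpoints of that LP. The resulting bound grows with the number of digits of the payoffs.

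An algorithm is *strongly polynomial* if its number of arithmetic operations is polynomial in the number of input numbers, whatever their size, and if on rational input all computed numbers have polynomial bit length. For linear programming, the existence of such an algorithm was Smale's ninth problem. It was recently settled by OpenAI (2026); see also [SPLP] in the references. This makes each step of the binary search strongly polynomial, but it does not bound the number of steps.

We replace the binary search by a search whose length is polynomial in the dimensions of the game. It solves $O(m^2n^2\log(m+n))$ zero-sum games of size $m\times n$, and assumes nothing about how they are solved (Theorem 11). For rational payoffs of bit length $L$, the number of these games is also $O(mn\log L)$. The reduction is deterministic and does not depend on the new LP algorithms. Together with them, it finds an equilibrium of a rank-1 game with rational payoffs in strongly polynomial time (Theorem 13). To our knowledge, neither such a reduction nor such an algorithm was known.

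The idea is to learn the optimal dual slacks at the unknown parameter, each up to a factor that depends only on the dimension. We use the current estimates as an auxiliary objective function, which predicts the parameter to any requested precision. At the precision where the prediction fails, we either identify an estimate that is too large, or obtain a good estimate for one more slack. This can happen only polynomially often. The precision in question is located by repeated squaring, and a counting argument for polynomials bounds the length of that search independently of the data.

Section 2 describes equilibria as solutions to a parameterized LP and compares our approach with parametric search. Section 3 explains how the search interval is maintained. In Section 4 we introduce the prediction and show what is learned when it fails. Section 5 treats the search for the right precision. The algorithm and the main theorems are in Section 6. Section 7 extends them to bilinear games and to proper equilibria, and Section 8 lists some open questions.

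## 2. Bimatrix games and parameterized linear programs

In this section we fix the notation and express an equilibrium of a rank-1 game as the zero of an affine function on the solutions to a parameterized LP.

Vectors are columns, and $(y,r)$ is the vector obtained by stacking $y$ and $r$. The all-zero and all-one vectors are $\mathbf 0$ and $\mathbf 1$. For an $m\times n$ game $(A,B)$, let $X$ and $Y$ be the simplices of mixed strategies. A pair $(x,y)\in X\times Y$ is a *Nash equilibrium* if $x$ maximizes $x^\top Ay$ given $y$, and $y$ maximizes $x^\top By$ given $x$. We write a rank-1 game as $(A,-A+ab^\top)$. The vectors $a$ and $b$ are obtained from a nonzero column and row of $A+B$.

Arithmetic operations are additions, subtractions, multiplications, divisions and comparisons. In a *strongly polynomial reduction*, a call to a subroutine counts as one operation. On rational input, the answers of the subroutine are assumed to be rational and of polynomial bit length. Gaussian elimination is strongly polynomial (Edmonds, 1967).

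Let $E\in\mathbb R^{p\times k}$ have rank $p$, where $1\le p<k$, and let $f\in\mathbb R^p$ and $c,d\in\mathbb R^k$. For $\lambda\in\mathbb R$, consider the LP

$$P_\lambda:\qquad \text{minimize } (c+\lambda d)^\top z\quad\text{subject to}\quad z\in Z=\{z\in\mathbb R^k\mid Ez=f,\ z\ge\mathbf 0\}. \tag{1}$$

We assume throughout that

$$Z\neq\emptyset,\qquad c^\top z\text{ is bounded below on }Z,\qquad d^\top z\text{ is bounded on }Z. \tag{2}$$

Then $P_\lambda$ has an optimum value $\phi(\lambda)$. As a minimum of affine functions, $\phi$ is concave. The *gap* of $z\in Z$ at $\lambda$ is

$$g(z,\lambda)=(c+\lambda d)^\top z-\phi(\lambda),$$

which is nonnegative and convex in $\lambda$. Representing dual solutions by their slack vectors $w$, we define

$$\mathcal N=\{(\lambda,z,w)\mid z\in Z,\ \ w\ge\mathbf 0,\ \ w-c-\lambda d\in\operatorname{range}(E^\top),\ \ w^\top z=0\}.$$

**Lemma 1.**

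(a) *If $(\lambda,z',w)\in\mathcal N$, then $z'$ is optimal for $P_\lambda$, and $w^\top z=g(z,\lambda)$ for all $z\in Z$.*

(b) *If two points of $\mathcal N$ have the same $\lambda$ or the same $z$, then $\mathcal N$ contains the line segment between them.*

*Proof.* For $z\in Z$ we have $E(z-z')=\mathbf 0$, so $0\le w^\top z=w^\top(z-z')=(c+\lambda d)^\top(z-z')$. This shows (a). For (b), let the points be $(\lambda,z,w)$ and $(\lambda',z',w')$. Only the last condition in the definition of $\mathcal N$ is not linear, and it holds on the segment if $w^\top z'=w'^\top z=0$. This is clear if $z=z'$, and follows from (a) if $\lambda=\lambda'$. ∎

A *basis* is a set $J$ of $p$ indices whose columns form an invertible submatrix $E_J$ of $E$. Its *basic solution* $z^J$ solves $Ez=f$ and is zero outside $J$. For an objective vector $\theta$, its *reduced cost vector* is $\theta-E^\top(E_J^\top)^{-1}\theta_J$, which is zero on $J$. The basis is *optimal* for $\theta$ if both vectors are nonnegative.

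An *LP call* takes a vector $\theta$ such that $\theta^\top z$ is bounded below on $Z$, and returns an optimal basis for $\theta$. Megiddo (1991) showed that any pair of optimal primal and dual solutions can be converted into such a basis in strongly polynomial time.

Now consider the game $(A,-A+ab^\top)$. Let $A'$ be obtained from $A$ by adding a constant to all entries so that the smallest entry is $1$. With $z=(y,r,u)\in\mathbb R^n\times\mathbb R^m\times\mathbb R$, we use

$$E=\begin{bmatrix}A'&I_m&-\mathbf 1\\ \mathbf 1^\top&\mathbf 0^\top&0\end{bmatrix},\qquad f=(\mathbf 0,1),\qquad c=(\mathbf 0,\mathbf 0,1),\qquad d=(-b,\mathbf 0,0). \tag{3}$$

Here $p=m+1$ and $k=m+n+1$. The constraints state $y\in Y$ and $r=\mathbf 1u-A'y\ge\mathbf 0$, so $u\ge1$ on $Z$, and (2) holds. We write the dual slack vector as $w=(s,x,\omega)$. Part (a) of the next lemma is the characterization of Adsul et al. (2021) in the form that we need.

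**Lemma 2.** *For the data in (3), the following holds.*

(a) *Every point of $\mathcal N$ has $x\in X$. If in addition $a^\top x=\lambda$, then $(x,y)$ is an equilibrium of $(A,-A+ab^\top)$.*

(b) *An LP call reduces in strongly polynomial time to finding an equilibrium of at most one $m\times n$ zero-sum game.*

*Proof.* (a) The condition $w-c-\lambda d\in\operatorname{range}(E^\top)$ states that $s=A'^\top x-b\lambda+\mathbf 1v$ for some $v$, and that $\omega=1-\mathbf 1^\top x$. From $w^\top z=0$ and $u\ge 1$ we get $\omega=0$, so $x\in X$. Because $x^\top r=0$, the strategy $x$ is a best response to $y$. If $a^\top x=\lambda$, then the vector $-A^\top x+b\lambda$ of payoffs to player 2 differs from $-s$ by a multiple of $\mathbf 1$. Since $s\ge\mathbf 0$ and $s^\top y=0$, the strategy $y$ is a best response to $x$.

(b) Let $\theta=(\theta_y,\theta_r,\theta_u)$. Subtracting $E^\top(\theta_r,0)$ changes neither optimal solutions nor reduced costs, so we may assume $\theta=(e,\mathbf 0,\kappa)$. Since $u$ can be arbitrarily large, $\kappa\ge0$.

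If $\kappa>0$, let $(x,y)$ be an equilibrium of the zero-sum game with payoffs $A'+\mathbf 1e^\top/\kappa$ to player 1. If $\kappa=0$, let $y$ be a pure strategy that minimizes $e^\top y$, and let $x$ be a pure best response to it. In both cases, $x$ maximizes $x^\top A'y$, and $y$ minimizes $(\kappa A'^\top x+e)^\top y$. Call these optimum values $u$ and $v$. Then

$$z=(y,\ \mathbf 1u-A'y,\ u),\qquad w=\theta+E^\top(\kappa x,-v)=(\kappa A'^\top x+e-\mathbf 1v,\ \kappa x,\ 0)$$

are feasible and satisfy $w^\top z=0$. They are therefore optimal, and Megiddo's algorithm gives an optimal basis. ∎

The standard method for locating an unknown parameter in strongly polynomial time is the parametric search of Megiddo (1979); see also Norton, Plotkin and Tardos (1992). It runs an algorithm for $P_\lambda$ with $\lambda$ left symbolic. This requires that the quantities compared by that algorithm are affine in $\lambda$, or at least of low degree, which is not part of the definition of a strongly polynomial algorithm. We never look inside the LP algorithm. Instead, we call it also for objective vectors that are not of the form $c+\lambda d$.

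## 3. Brackets

This section describes the state of the search and the only operation that changes it. Fix an affine function $h$ of $(\lambda,z,w)$ and numbers $\lambda_{\min}<\lambda_{\max}$ such that, on $\mathcal N$,

$$h<0\ \text{ whenever }\lambda=\lambda_{\min},\qquad h>0\ \text{ whenever }\lambda=\lambda_{\max}. \tag{4}$$

A *solution* is a point of $\mathcal N$ where $h=0$. For a rank-1 game we take

$$h=\lambda-a^\top x,\qquad \lambda_{\min}=\min_i a_i-1,\qquad \lambda_{\max}=\max_i a_i+1. \tag{5}$$

By Lemma 2(a), condition (4) then holds, and every solution gives an equilibrium. We do not assume that $h$ is monotone along $\mathcal N$.

For a basis $J$, let $w^J(\lambda)$ be the reduced cost vector for $c+\lambda d$, which is affine in $\lambda$. Let $q^J(\lambda)=(\lambda,z^J,w^J(\lambda))$. This point belongs to $\mathcal N$ exactly when $J$ is optimal for $c+\lambda d$, and we then call it *basic*.

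**Definition 3.** A number is *critical* if it is $\lambda_{\min}$, or $\lambda_{\max}$, or the zero of a nonconstant component of $w^J(\lambda)$ for some basis $J$. A *bracket* is a pair of basic points $\underline q=(\underline\lambda,\underline z,\underline w)$ and $\overline q=(\overline\lambda,\overline z,\overline w)$ of $\mathcal N$ such that $\underline\lambda<\overline\lambda$ are critical and $h(\underline q)<0<h(\overline q)$. Its *interval* is $I=[\underline\lambda,\overline\lambda]$, and its *width* is $\delta=\overline\lambda-\underline\lambda$. The bracket is *flat* if $d^\top\underline z=d^\top\overline z$.

**Lemma 4.** *For any bracket, any $z\in Z$ and any $\lambda,\lambda'\in I$,*

$$|g(z,\lambda)-g(z,\lambda')|\le\delta\cdot\max\{|d^\top(z-\underline z)|,\ |d^\top(z-\overline z)|\}. \tag{6}$$

*If the bracket is flat, then a solution is found without LP calls.*

*Proof.* The affine functions $(c+\lambda d)^\top\underline z$ and $(c+\lambda d)^\top\overline z$ of $\lambda$ are upper bounds on the concave function $\phi$, with equality at $\underline\lambda$ and $\overline\lambda$, respectively. Hence every difference quotient of $\phi$ on $I$ lies between $d^\top\overline z$ and $d^\top\underline z$. This implies (6).

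For a flat bracket, (6) gives $g(\underline z,\overline\lambda)=g(\underline z,\underline\lambda)=0$. By Lemma 1, the point $(\overline\lambda,\underline z,\overline w)$ belongs to $\mathcal N$, and so do the segments that join it to $\underline q$ and to $\overline q$. The affine function $h$ has a zero on one of them, which is found from one linear equation. ∎

Two LP calls, at $\lambda_{\min}$ and $\lambda_{\max}$, give the first bracket. We adopt the convention that every new bracket is tested for being flat, and that the whole computation stops as soon as a solution is found. While the computation continues, the current bracket is therefore not flat.

The following operation is a variant of one iteration of the binary search of Adsul et al. (2021), with an arbitrary point in place of the midpoint.

**Lemma 5.** *There is a procedure $\mathrm{Cut}(\lambda)$ that uses at most one LP call, and either finds a solution or leaves a bracket whose interval is contained in $I$ and does not have $\lambda$ in its interior.*

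*Proof.* If $\lambda$ is not in the interior of $I$, do nothing. Otherwise, compute an optimal basis $J$ for $c+\lambda d$. The numbers $\lambda'\in I$ with $w^J(\lambda')\ge\mathbf 0$ form an interval $[\lambda_1,\lambda_2]$ that contains $\lambda$. If $h$ has a zero on the segment from $q^J(\lambda_1)$ to $q^J(\lambda_2)$, then that zero is a solution.

Suppose that $h$ is negative on this segment. If $\lambda_2=\overline\lambda$, then the segment from $q^J(\lambda_2)$ to $\overline q$ contains a solution by Lemma 1(b). If $\lambda_2<\overline\lambda$, then a nonconstant component of $w^J$ vanishes at $\lambda_2$. So $\lambda_2$ is critical, and we replace $\underline q$ by $q^J(\lambda_2)$. If $h$ is positive on the segment, we proceed in the same way with $\lambda_1$ and the roles of $\underline q$ and $\overline q$ exchanged. ∎

## 4. Guessing the parameter

In this section we show how an estimate of the dual slacks suggests where to cut, and what can be concluded if the suggestion is wrong.

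As motivation, suppose we knew the vector $\theta=w$ of a point $(\lambda,z,w)\in\mathcal N$. Minimizing $(\theta\mp\eta d)^\top z$ over $Z$ is then the same as solving $P_{\lambda\mp\eta}$. If the two minimizers differ in $d^\top z$, then the parameter at which they are equally good is within $\eta$ of $\lambda$. We apply this construction to an arbitrary vector $\theta\ge\mathbf 0$.

For $\theta\ge\mathbf 0$ and a target width $\tau>0$, the procedure $\mathrm{Guess}(\theta,\tau)$ does the following, with $\eta=\tau/8$.

(i) With two LP calls, find basic solutions $z^+$ and $z^-$ that minimize $(\theta-\eta d)^\top z$ and $(\theta+\eta d)^\top z$ over $Z$, respectively. Both LPs are bounded by (2). Let $\Delta=d^\top(z^+-z^-)$. Adding the two optimality inequalities shows $\Delta\ge0$.

(ii) If $\Delta>0$, let $\mu=-c^\top(z^+-z^-)/\Delta$, and perform $\mathrm{Cut}(\mu-\tau/2)$ and $\mathrm{Cut}(\mu+\tau/2)$.

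The guess *succeeds* if afterwards $\delta\le\tau$, and otherwise it *fails*. It uses at most four LP calls.

**Lemma 6.** *If $\mathrm{Guess}(\theta,\tau)$ fails, then one can select $\hat z\in\{z^+,z^-\}$, without LP calls, such that*

$$\theta^\top z+\tfrac12\,g(\hat z,\lambda)\ \ge\ \theta^\top\hat z+\eta\,|d^\top(z-\hat z)|\qquad\text{for all }z\in Z,\ \lambda\in I. \tag{7}$$

*Proof.* Let $z\in Z$. The optimality of $z^+$ gives

$$\theta^\top z\ge\theta^\top z^++\eta\, d^\top(z-z^+),$$

and in particular $\theta^\top z^-\ge\theta^\top z^+-\eta\Delta$. The optimality of $z^-$ then gives

$$\theta^\top z\ge\theta^\top z^--\eta\, d^\top(z-z^-)\ge\theta^\top z^+-\eta\, d^\top(z-z^+)-2\eta\Delta.$$

Hence

$$\theta^\top z+2\eta\Delta\ge\theta^\top\hat z+\eta\,|d^\top(z-\hat z)|$$

holds for $\hat z=z^+$. Replacing $d$ by $-d$ in this argument shows it for $\hat z=z^-$. It remains to choose $\hat z$ so that $g(\hat z,\lambda)\ge4\eta\Delta$ for all $\lambda\in I$.

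If $\Delta=0$, either choice works. Let $\Delta>0$. After the two cuts, neither of the points $\mu\pm4\eta$ is in the interior of $I$. Because the guess fails, $I$ does not lie between them. Moreover,

$$g(z^+,\lambda)-g(z^-,\lambda)=(\lambda-\mu)\Delta,$$

and gaps are nonnegative. So we can take $\hat z=z^+$ if $\underline\lambda\ge\mu+4\eta$, and $\hat z=z^-$ if $\overline\lambda\le\mu-4\eta$. ∎

We call $\hat z$ a *witness* for $(\theta,\tau)$. It remains a witness when $I$ shrinks. The next lemma shows that a witness reveals an error in $\theta$ once the width is somewhat smaller than $\tau$. Let

$$W=\{w\mid(\lambda,z,w)\in\mathcal N\text{ for some }\lambda\in I\text{ and some }z\}.$$

**Lemma 7.** *Let $\hat z$ be a witness for $(\theta,\tau)$, and suppose that the bracket is not flat and has width $\delta\le\tau/(256k^2)$. Then one of the following is found without LP calls:*

(a) *an index $i$ such that $\theta_i>4k\,w_i$ for all $w\in W$;*

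(b) *a number $\gamma>0$ such that $\max\{\gamma/2,\ 2\theta^\top\hat z\}\le w^\top\hat z\le\gamma$ for all $w\in W$.*

*Proof.* Choose $z\in\{\underline z,\overline z\}$ so that $\sigma=|d^\top(z-\hat z)|$ is largest. Then $0<|d^\top(\underline z-\overline z)|\le2\sigma$. The gap of $z$ is zero at one end of $I$, and $\delta\le\eta/(32k^2)$. By Lemma 1(a) and (6),

$$w^\top z\le2\delta\sigma\le\frac{\eta\sigma}{16k^2}\qquad\text{for all }w\in W.$$

Suppose first that $\theta^\top z\ge\eta\sigma/2$. Choose $i$ with $\theta_iz_i\ge\eta\sigma/(2k)$, so that $\theta_i>0$ and $z_i>0$. Every $w\in W$ satisfies $w_iz_i\le w^\top z\le\theta_iz_i/(8k)$, which implies (a).

Now suppose that $\theta^\top z<\eta\sigma/2$. Then (7) gives

$$g(\hat z,\lambda)\ge2\theta^\top\hat z+\eta\sigma\qquad\text{for all }\lambda\in I. \tag{8}$$

Let $\gamma=\max\{\underline w^\top\hat z,\ \overline w^\top\hat z\}$. By convexity, $\gamma$ is the maximum of $g(\hat z,\lambda)$ on $I$, and it is positive by (8). For $\lambda\in I$, we obtain from (6) and (8) that

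$$\gamma-g(\hat z,\lambda)\le\delta\sigma\le\eta\sigma\le g(\hat z,\lambda).$$

Hence $g(\hat z,\lambda)\ge\gamma/2$. With (8) and Lemma 1(a), this shows (b). ∎

## 5. Searching for the right scale

To apply Lemma 7, we need a failed guess whose target is close to the current width. Halving the target until a guess fails may take too long. In this section we square the reduction factor instead, in the manner of the unbounded search of Bentley and Yao (1976). We show that this needs a number of steps that is bounded in terms of the dimensions.

A *width ratio* is a number $(\lambda_1-\lambda_2)/(\lambda_3-\lambda_4)$ with critical numbers $\lambda_1>\lambda_2$ and $\lambda_3>\lambda_4$. A *squaring chain* is a sequence $\rho_1,\dots,\rho_t$ of width ratios with

$$\rho_1\ge2,\qquad \rho_{j+1}\ge\rho_j^2\quad(1\le j<t).$$

Let $S$ be the maximum length of a squaring chain.

There may be exponentially many critical numbers, but they are all rational functions of low degree in the same few input numbers. The next lemma uses this to bound $S$. It is a multiplicative counterpart of a lemma of Goemans on geometrically decreasing subset sums (see Radzik, 1998). That repeated squaring rules out polynomial relations with small coefficients is a familiar idea, for example from the witness theorem in Blum, Cucker, Shub and Smale (1998).

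**Lemma 8.** *For arbitrary real data, $S=O(p(k-p)\log k)$. If $E,c,d,\lambda_{\min},\lambda_{\max}$ are rational with total bit length $L$, then also $S=O(\log L)$.*

*Proof.* Multiplying $E$ from the left by an invertible matrix does not change bases or reduced costs. So we may assume that $E$ contains a $p\times p$ identity matrix. Collect its other entries, the entries of $c$ and $d$, and $\lambda_{\min},\lambda_{\max}$ in a vector $\alpha\in\mathbb R^\nu$, where

$$\nu=p(k-p)+2k+2=O(p(k-p)).$$

For a basis $J$ and $j\notin J$,

$$w^J_j(\lambda)\cdot\det E_J=\det\begin{bmatrix}E_J&E_j\\ c_J^\top&c_j\end{bmatrix}+\lambda\det\begin{bmatrix}E_J&E_j\\ d_J^\top&d_j\end{bmatrix}. \tag{9}$$

Let the *norm* of a polynomial be the sum of the absolute values of its coefficients. This norm is submultiplicative. By (9), each critical number is the quotient of two integer polynomials of degree at most $k$ and norm at most $k!$, evaluated at $\alpha$, where the denominator does not vanish at $\alpha$.

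Let $\rho_1,\dots,\rho_t$ be a squaring chain with $t\ge1$, and let $D=4k$. We can thus write $\rho_j=F_j(\alpha)/G_j(\alpha)$ with $G_j(\alpha)\ne0$, where $F_j$ and $G_j$ are integer polynomials in $\nu$ variables of degree at most $D$ and norm at most $2(k!)^4\le2^{D^2}$. For $T\subseteq\{1,\dots,t\}$, define

$$\rho_T=\prod_{j\in T}\rho_j,\qquad Q_T=\prod_{j\in T}F_j\prod_{j\notin T}G_j,$$

so that $Q_T(\alpha)=\rho_T\prod_{j=1}^tG_j(\alpha)$.

By induction, $\rho_j\ge2\rho_1\cdots\rho_{j-1}$. Order the sets $T$ by the value of $\sum_{j\in T}2^j$. The successor of a set is obtained by removing $1,\dots,j-1$ and adding $j$, for some $j$, which at least doubles $\rho_T$. Hence each $\rho_T$ exceeds the sum of all earlier ones. It follows that the sums $\sum_{T\in\mathcal T}\rho_T$ are distinct for the $2^{2^t}$ families $\mathcal T$ of subsets of $\{1,\dots,t\}$. Therefore the polynomials $\sum_{T\in\mathcal T}Q_T$ are also distinct.

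These polynomials have degree at most $tD$, so each is described by $(tD+1)^\nu$ integer coefficients. Each coefficient has absolute value at most $2^{t+tD^2}$, and thus at most $2^{t+tD^2+2}$ possible values. Taking logarithms of the two counts gives

$$2^t\le(t+tD^2+2)(tD+1)^\nu\le(tD+1)^{\nu+2},$$

that is, $t\le(\nu+2)\log_2(tD+1)$. Since $\log_2(tD+1)\le2\sqrt{tD}$, this implies $t\le4(\nu+2)^2D$. Substituting this bound into the logarithm gives $t=O(\nu\log k)$, which is the first claim.

For rational data, (9) shows that width ratios have bit length polynomial in $L$ (Schrijver, 1986, Chapter 3). The second claim then follows from $\rho_t\ge2^{2^{t-1}}$. ∎

The procedure Witness in Figure 1 keeps a stack of the factors by which successful guesses in line 4 have reduced the width. Throughout, $\tau^*$ is the largest target for which a guess has failed during the current run of the procedure, and $\hat z$ is the corresponding witness. Both are updated, where necessary, after the guesses in lines 4 and 6.

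```
Witness(θ)
1   start with an empty stack and τ* = 0
2   while δ > 2τ*:
3       R ← 2 if the stack is empty, otherwise R ← (top entry)²
4       δ₀ ← δ;  Guess(θ, δ₀/R)
5       if this guess succeeds:  push δ₀/δ
6       else if the stack is not empty:  pop its top entry ρ;  Guess(θ, δ/ρ)
7   repeat ⌈log₂(512k²)⌉ times:  Cut(midpoint of I)
8   return τ* and its witness ẑ
```

*Figure 1. The search for a witness to which Lemma 7 applies.*

**Lemma 9.** *For any $\theta\ge\mathbf 0$, the procedure $\mathrm{Witness}(\theta)$ uses $O(S+\log k)$ LP calls. Unless a solution is found, it returns a witness for $(\theta,\tau^*)$, and then $\delta\le\tau^*/(256k^2)$.*

*Proof.* When the loop ends, $0<\delta\le2\tau^*$, so some guess has failed. Each cut in line 7 at least halves the width, which gives the second claim. It remains to count the guesses.

An entry pushed in line 5 is a width ratio and is at least $R$. Hence the stack, read from the bottom, is always a squaring chain and has at most $S$ entries.

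Consider an iteration that pops $\rho$. Its first guess has failed, so $\tau^*\ge\delta_0/\rho^2$. If the second guess succeeds, then afterwards $\delta\le\delta_0/\rho\le\rho\tau^*$. If it fails, then $\tau^*$ is at least its target, and again $\delta\le\rho\tau^*$. So this iteration ends with $\delta/\tau^*\le\rho$.

From then on, $\delta/\tau^*$ never increases, and an iteration that pushes an entry divides it by that entry. Any later iteration starts with $\delta/\tau^*>2$. Consequently:

$(*)$ At the start of any later iteration, the product of all entries pushed since $\rho$ was popped is less than $\rho$.

Let $\rho_1,\rho_2,\dots$ be the entries in the order in which they are popped, and let $j<l$. If $\rho_l$ was on the stack when $\rho_j$ was popped, then $\rho_l^2\le\rho_j$. Otherwise it was pushed later, and $\rho_l<\rho_j$ by $(*)$. So the sequence is decreasing.

We claim that $\rho_{j+2}^2\le\rho_j$. This follows from the preceding paragraph if $\rho_{j+1}$ or $\rho_{j+2}$ was on the stack when $\rho_j$ was popped. If both were pushed later, then $(*)$, applied to the iteration that pops $\rho_{j+2}$, gives $\rho_{j+2}^2\le\rho_{j+1}\rho_{j+2}<\rho_j$.

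Thus, at any time, the popped entries with odd index form a squaring chain in reverse order. There are therefore at most $2S$ pops, and at most $3S$ pushes. An iteration with a push makes one guess, and one with a pop makes two. Any other iteration makes one guess and is the last, because either a solution is found or the guess with target $\delta_0/2$ fails. This gives at most $7S+1$ guesses in total. ∎

## 6. Finding one equilibrium of a rank-1 game

We now combine the previous sections into the algorithm SlackSearch, shown in Figure 2. It maintains upper bounds $\beta_i$ on the components $w_i$ of all vectors $w\in W$. The estimate $\theta_i$ is either $\beta_i$ or zero. An estimate that is found to be too large is set to zero until the bounds are next updated.

```
SlackSearch
1   compute the first bracket, at λ_min and λ_max
2   θ_i ← 0 and β_i ← ∞ for i = 1,…,k
3   repeat until a solution is found:
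4       run Witness(θ), and apply Lemma 7 to the returned witness ẑ
5       in case (a), with index i:   θ_i ← 0
6       in case (b), with number γ:
7           β_i ← min{β_i, γ/ẑ_i} for all i with ẑ_i > 0
8           θ_i ← β_i for all i with β_i < ∞
```

*Figure 2. The algorithm SlackSearch. Solutions are found in Cut or by the test for a flat bracket.*

Progress is measured by the number of bounds that are accurate up to a factor $4k$. The algorithm does not know which bounds these are. The argument is in the spirit of the crossover events of Vavasis and Ye (1996), which also count progress that the algorithm need not observe. Componentwise bounds on nearly optimal solutions are used by Allamigeon, Dadush, Loho, Natura and Végh (2022).

**Theorem 10.** *For any real data that satisfy (2) and (4), SlackSearch finds a point of $\mathcal N$ where $h=0$. It uses $O\big(k(k-p)(S+\log k)\big)$ LP calls, with $S$ bounded as in Lemma 8, and is a strongly polynomial reduction to these calls.*

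*Proof.* A *round* is one execution of lines 4–8. By Lemma 9, the bound on the LP calls follows if at most $(k-p)(k+1)$ rounds can be completed without finding a solution.

Consider any finite initial sequence of completed rounds, and let $w^*$ be the vector $\underline w$ of the bracket after the last of them. The intervals are nested, so $w^*\in W$ in each of these rounds. As a reduced cost vector, $w^*$ has at most $k-p$ nonzero components. In case (b) we have $w_i^*\hat z_i\le w^{*\top}\hat z\le\gamma$. Hence, at all times,

$$w_i^*\le\beta_i,\qquad \beta_i>0,\qquad \theta_i\in\{0,\beta_i\}\qquad(1\le i\le k).$$

Call an index $i$ *settled* if $\beta_i\le4k\,w_i^*$. This requires $w_i^*>0$, so at most $k-p$ indices are ever settled. A settled index stays settled because $\beta_i$ does not increase.

At the start of every round, each settled index has $\theta_i=\beta_i$. Indeed, $\beta_i$ changes only in line 7, which is followed by line 8. An index chosen in line 5 has $\beta_i\ge\theta_i>4k\,w_i^*$, and so is not settled.

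Now consider a round with case (b). Before line 7,

$$\sum_{i\text{ settled}}w_i^*\hat z_i\ \le\ \theta^\top\hat z\ \le\ \tfrac12\,w^{*\top}\hat z.$$

The indices that are not settled therefore contribute at least $\frac12w^{*\top}\hat z\ge\gamma/4$ to $w^{*\top}\hat z$. One of them has $w_i^*\hat z_i\ge\gamma/(4k)$. After line 7, it satisfies $\beta_i\le\gamma/\hat z_i\le4k\,w_i^*$ and is settled. Hence case (b) occurs at most $k-p$ times.

A round with case (a) sets a positive component of $\theta$ to zero. So the first round has case (b), and at most $k$ consecutive rounds have case (a). This proves the bound on the number of rounds.

Between two LP calls, the algorithm performs polynomially many arithmetic operations. It remains to check that, for rational data, bit lengths do not accumulate. Basic solutions, critical numbers, and the points of a bracket are determined by the input and at most two bases, so they have polynomial bit length. This holds whichever objective vector led to those bases. All other stored numbers are obtained from these by fixed formulas:

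- A stack entry is a width ratio.
- A target $\tau$ is a width divided by $2$, by a stack entry, or by the square of a stack entry.
- The number $\mu$ is computed from $c$, $d$ and two basic solutions.
- A witness $\hat z$ is a basic solution, and $\gamma$ is $\underline w^\top\hat z$ or $\overline w^\top\hat z$.
- Every finite $\beta_i$ and every nonzero $\theta_i$ equals $\gamma/\hat z_i$ for a single round.

Hence all objective vectors, all cut points, and the final solution have polynomial bit length. ∎

Our main result is the application to rank-1 games.

**Theorem 11.** *There is a deterministic strongly polynomial reduction that finds an exact Nash equilibrium of any $m\times n$ game $(A,-A+ab^\top)$ with real payoffs from one equilibrium of each of*

$$O\big(m^2n^2\log(m+n)\big)$$

*adaptively chosen $m\times n$ zero-sum games. If $A,a,b$ are rational with total bit length $L$, then the number of these games is also $O(mn\log L)$.*

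*Proof.* We may assume $n\le m$. Otherwise we exchange the players, which gives the game $(B^\top,A^\top)$ with payoff sum $ba^\top$, and exchange them back in each zero-sum game.

Apply Theorem 10 to (3) and (5). By Lemma 2, the solution gives an equilibrium, and each LP call needs at most one zero-sum game. We have $k(k-p)=(m+n+1)n=O(mn)$ and $p(k-p)=(m+1)n$. By Lemma 8, $S+\log k=O(mn\log(m+n))$. For rational payoffs, the data in (3) and (5) have bit length polynomial in $L$, and $k\le L$, so also $S+\log k=O(\log L)$. ∎

So far, any method for solving zero-sum games could be used. We now invoke the following recent result, which we do not reprove.

**Theorem 12** (OpenAI, 2026; [SPLP]). *There is a strongly polynomial algorithm that finds an optimal solution of any linear program with rational data that has one.*

**Theorem 13.** *Using the algorithm of Theorem 12, an exact Nash equilibrium of any rank-1 bimatrix game with rational payoffs is found in strongly polynomial time.*

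*Proof.* An equilibrium of a zero-sum game is obtained from one LP for each player. The games in Theorem 11 have size $m\times n$ and entries of polynomial bit length, and their number is polynomial in $m$ and $n$. ∎

The use of Theorem 12 cannot be avoided. Linear programming with rational data has a strongly polynomial reduction to zero-sum games (see Adler and von Stengel, 2026, Section 7.2), and a zero-sum game becomes a game of rank one when $1$ is added to all payoffs of one player.

## 7. Bilinear games and proper equilibria

Theorem 10 does not use the special form of (3). In this section we apply it to more general strategy sets, and use this to find an equilibrium that satisfies a stronger solution concept.

In a *bilinear game*, the payoffs are again $x^\top Ay$ and $x^\top By$, but the strategy sets are nonempty polytopes

$$\tilde X=\{x\in\mathbb R^m\mid Ux=u_0,\ x\ge\mathbf 0\},\qquad \tilde Y=\{y\in\mathbb R^n\mid Vy=v_0,\ y\ge\mathbf 0\}.$$

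An example is the sequence form of a two-player extensive game with perfect recall (von Stengel, 1996). Garg, Jiang and Mehta (2011) extended the binary search to bilinear games with $A+B=ab^\top$.

**Theorem 14.** *Finding an exact equilibrium of a bilinear game with $A+B=ab^\top$ has a strongly polynomial reduction to $O((m+n)^4\log(m+n))$ linear programs. For rational data, it takes strongly polynomial time with the algorithm of Theorem 12.*

*Proof.* Find some $x^0\in\tilde X$, and a matrix $K$ whose rows form a basis of the kernel of $U$. With $z=(y,r)\in\mathbb R^n\times\mathbb R^m$, let

$$Z=\{(y,r)\ge\mathbf 0\mid K(Ay+r)=\mathbf 0,\ Vy=v_0\},\qquad c=(A^\top x^0,\,x^0),\qquad d=(-b,\mathbf 0).$$

The matrices $U$ and $V$ are nonzero because the polytopes are bounded. After dependent equations are deleted, we therefore have $1\le p<k=m+n$.

For $y\in\tilde Y$, the dual of the LP that maximizes $x^\top Ay$ over $\tilde X$ is feasible. So $r=U^\top\pi-Ay\ge\mathbf 0$ for some $\pi$, and then $(y,r)\in Z$. On $Z$ we have $y\in\tilde Y$ and $c^\top z\ge x^{0\top}Ay$. Hence (2) holds.

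Write $w=(s,x)$. At any point of $\mathcal N$ there are vectors $\pi'$ and $v$ with

$$x=x^0+K^\top\pi',\qquad s=A^\top x-b\lambda+V^\top v.$$

In particular, $x\in\tilde X$. Hence (4) holds for $h=\lambda-a^\top x$, where $\lambda_{\min}+1$ and $\lambda_{\max}-1$ are the minimum and maximum of $a^\top x$ on $\tilde X$.

Consider a solution. For $x'\in\tilde X$, the vector $x'-x$ lies in the row space of $K$ and is thus orthogonal to $Ay+r$. With $x^\top r=0$, this gives $(x'-x)^\top Ay=-x'^\top r\le0$. Because $\lambda=a^\top x$, we have $B^\top x=V^\top v-s$. With $s^\top y=0$, this gives $x^\top B(y'-y)=-s^\top y'\le0$ for $y'\in\tilde Y$. So $(x,y)$ is an equilibrium, and the bounds follow from Theorem 10 and Lemma 8. ∎

We return to bimatrix games. Following Myerson (1978), a pair $(x,y)$ of completely mixed strategies is *$\varepsilon$-proper* if $(Ay)_i<(Ay)_l$ implies $x_i\le\varepsilon x_l$, and $(B^\top x)_j<(B^\top x)_l$ implies $y_j\le\varepsilon y_l$. A *proper equilibrium* is a limit of such pairs as $\varepsilon\to0$. It is in particular a trembling-hand perfect equilibrium.

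The perturbation in the next proof is due to Kohlberg and Mertens (1986). Sørensen (2012) gave it a description of polynomial size in order to compute proper equilibria. For our purpose, its relevant property is that it does not increase the rank.

**Theorem 15.** *Consider rank-1 bimatrix games with rational payoffs, given by numerators and denominators. Finding an exact proper equilibrium has a strongly polynomial reduction to linear programming. It therefore takes strongly polynomial time with the algorithm of Theorem 12.*

*Proof.* After multiplication by the product of all denominators, the entries of $A$ and $B$ are integers. Let $H\ge1$ be their largest absolute value. Define

$$\ell=m+n,\qquad \Gamma=(2H\ell^2)^\ell,\qquad \varepsilon_0=1/(2\Gamma).$$

Let $\xi\in X$ and $\zeta\in Y$ be proportional to $(1,\varepsilon_0,\dots,\varepsilon_0^{m-1})$ and $(1,\varepsilon_0,\dots,\varepsilon_0^{n-1})$. Consider the bilinear game where the players choose doubly stochastic matrices $\Pi$ and $\Pi'$, and receive the payoffs of $(A,B)$ for $x=\Pi\xi$ and $y=\Pi'\zeta$. The sum of these payoffs is $(a^\top\Pi\xi)(b^\top\Pi'\zeta)$, a product of two linear forms. So Theorem 14 finds an equilibrium, which defines a pair $(x,y)$.

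By Birkhoff's theorem, $x$ is a convex combination of permutations of $\xi$, each of which is a best permutation against $y$. Any such permutation gives the smaller of two probabilities to the row with the strictly smaller payoff. The same applies to $y$. Hence $(x,y)$ is $\varepsilon_0$-proper, and $mx_i\ge\varepsilon_0^m$ and $ny_j\ge\varepsilon_0^n$ for all $i$ and $j$.

For $\varepsilon>0$, let $X(\varepsilon)$ be the polytope of all $x'$ with $\mathbf 1^\top x'=1$ and

$$\begin{aligned}
m\,x'_i&\ge\varepsilon^m&&\text{for all }i,\\
x'_i&\le\varepsilon x'_l&&\text{whenever }(Ay)_i<(Ay)_l,\\
(B^\top x')_j&\le(B^\top x')_l&&\text{whenever }(B^\top x)_j\le(B^\top x)_l.
\end{aligned}$$

Define $Y(\varepsilon)$ in the same way with the players exchanged. Every pair $(x',y')\in X(\varepsilon)\times Y(\varepsilon)$ is $\varepsilon$-proper. Namely, $(Ay')_i<(Ay')_l$ implies $(Ay)_i<(Ay)_l$ by the last group of constraints for $Y(\varepsilon)$, and hence $x'_i\le\varepsilon x'_l$. The argument for player 2 is the same.

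The polytope $X(\varepsilon_0)$ contains $x$. Compute one of its vertices, together with $m$ linearly independent constraints that define it, one of which is $\mathbf 1^\top x'=1$. Let $x(\varepsilon)$ be the solution to these $m$ equations for variable $\varepsilon$.

All coefficients and right-hand sides of the constraints are integer polynomials in $\varepsilon$ of degree at most $\ell$ and norm at most $2H\ell$. By Cramer's rule, the slack of any constraint at $x(\varepsilon)$ is, up to sign, a quotient of two determinants of order at most $m+1\le\ell$ with such entries. The denominator is nonzero at $\varepsilon_0$. These determinants are integer polynomials of norm at most $\ell!\,(2H\ell)^\ell\le\Gamma$.

On $(0,\varepsilon_0]$, a nonzero polynomial of this kind has the sign of its term of lowest degree, because the other terms together have at most half its absolute value. Hence $x(\varepsilon)$ is well defined and belongs to $X(\varepsilon)$ for all $\varepsilon\in(0,\varepsilon_0]$. In the same way we obtain $y(\varepsilon)\in Y(\varepsilon)$.

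As bounded rational functions, $x(\varepsilon)$ and $y(\varepsilon)$ converge for $\varepsilon\to0$, and the limit is a proper equilibrium. It is read off from the terms of lowest degree of the determinants in Cramer's rule. These have degree at most $\ell^2$, and are found by interpolation from their values at $0,1,\dots,\ell^2$. Apart from solving LPs, all steps take polynomially many operations in $\ell$, on numbers of polynomial bit length. ∎

## 8. Conclusions

For the purpose of finding one equilibrium, rank-1 games and zero-sum games are equivalent under strongly polynomial reductions, although their equilibrium sets can look very different. We close with two open questions.

The first concerns the number of zero-sum games. For $n\times n$ games, our bound $O(n^4\log n)$ is the product of $O(n^2)$ rounds and $O(n^2\log n)$ guesses per round. We do not know whether either factor is tight. The procedure Witness starts afresh in every round, and it may be possible to share its work between rounds.

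The second concerns practical use. Every entry pushed by Witness stands for at least one halving of the width, and every pop is matched by an earlier push. So SlackSearch makes on average a bounded number of LP calls per halving, as binary search does. Since all calls are over the same polyhedron, each can start from the previous basis. We have not tested whether the guesses save time on games that arise in applications.

## References

Adler, I., and B. von Stengel (2026). Simplified equivalence of linear programming and zero-sum games. arXiv:2612.00930.

Adsul, B., J. Garg, R. Mehta, and M. Sohoni (2011). Rank-1 bimatrix games: A homeomorphism and a polynomial time algorithm. *Proc. 43rd STOC*. arXiv:1010.3083.

Adsul, B., J. Garg, R. Mehta, M. Sohoni, and B. von Stengel (2021). Fast algorithms for rank-1 bimatrix games. *Operations Research* 69. arXiv:1812.04611.

Allamigeon, X., D. Dadush, G. Loho, B. Natura, and L. A. Végh (2022). Interior point methods are not worse than simplex. *Proc. 63rd FOCS*.

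Bentley, J. L., and A. C. Yao (1976). An almost optimal algorithm for unbounded searching. *Information Processing Letters* 5, 82–87.

Blum, L., F. Cucker, M. Shub, and S. Smale (1998). *Complexity and Real Computation*. Springer.

Edmonds, J. (1967). Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards* 71B, 241–245.

Garg, J., A. X. Jiang, and R. Mehta (2011). Bilinear games: Polynomial time algorithms for rank based subclasses. *Proc. 7th WINE*. arXiv:1109.6182.

Kannan, R., and T. Theobald (2010). Games of fixed rank: A hierarchy of bimatrix games. *Economic Theory* 42, 157–173.

Kohlberg, E., and J.-F. Mertens (1986). On the strategic stability of equilibria. *Econometrica* 54, 1003–1037.

Megiddo, N. (1979). Combinatorial optimization with rational objective functions. *Mathematics of Operations Research* 4, 414–424.

Megiddo, N. (1991). On finding primal- and dual-optimal bases. *ORSA Journal on Computing* 3, 63–65.

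Mehta, R. (2018). Constant rank two-player games are PPAD-hard. *SIAM Journal on Computing* 47, 1858–1887.

Myerson, R. B. (1978). Refinements of the Nash equilibrium concept. *International Journal of Game Theory* 7, 73–80.

Norton, C. H., S. A. Plotkin, and É. Tardos (1992). Using separation algorithms in fixed dimension. *Journal of Algorithms* 13, 79–98.

OpenAI (2026). Resolution of Smale's ninth problem. Cited here as reported in [SPLP], Section 1.2.

Radzik, T. (1998). Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*, Vol. 1. Kluwer.

Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley.

Sørensen, T. B. (2012). Computing a proper equilibrium of a bimatrix game. *Proc. 13th ACM Conference on Electronic Commerce*.

[SPLP] Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations (2026). Preprint, arXiv:2612.15390.

Vavasis, S. A., and Y. Ye (1996). A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming* 74, 79–120.

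von Stengel, B. (1996). Efficient computation of behavior strategies. *Games and Economic Behavior* 14, 220–246.
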